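# Short Packets in Networked Control over Correlated Fading Channels: Tight Loss Exponents for Isotropic Plants, With and Without Channel Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a networked control system in which a sensor reports a $d$-dimensional plant state over a temporally correlated Rayleigh fading channel. Each packet takes one of $M$ values and is lost with a probability that decays exponentially in the received energy. The plant is isotropic and has Gaussian disturbances, which covers every scalar plant, stable or unstable. The two ends share a random seed. For small slot duration $\tau$ and large normalized peak power $P$, we prove that the least weighted sum of estimation error and transmit power exceeds its ideal continuous-time value by
$$\Theta\big(\sqrt\tau+P^{-1}+(\tau/M)^{2/(D+4)}+(PM)^{-2/(D+2)}\big).$$
Here $D=d-1$ for Gauss–Markov fading, and $D=d$ if the channel is also redrawn at Poisson times of any fixed positive rate. The lower bound covers all causal encoders, power policies and estimators, including those that exploit silence. An on–off event-driven scheme attains it. In particular, one-bit packets are order-optimal for scalar plants under Gauss–Markov fading, whereas no bounded packet length is order-optimal once the channel jumps.

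## I. Introduction

In a wireless networked control system (NCS), the sensor decides when to transmit, how much power to use, and what to put in a packet of a few bits. The first two decisions are usually optimized as if a packet could carry a real vector. This paper determines what that simplification hides.

There is a large literature on estimation with unquantized packets. In [2], threshold sampling is shown to outperform periodic sampling. In [3]–[5], rearrangement and majorization arguments establish the optimality of symmetric threshold rules. In [6]–[8], the sensor also controls its power over a fading channel. None of these works accounts for the packet length.

Other works count bits. In [9], [10], Guo and Kostina show that one bit per sample loses nothing for a class of scalar continuous Markov processes, because the error at a sampling instant takes only two values. Their channel is noiseless, their time stamps are exact, and noisy channels are left open. In [11], bit-rate lower bounds are derived for vector Gauss–Markov processes, without a matching scheme. Packet timing is used for stabilization in [12] and for saving energy in [13]. These works do not give the loss caused by short packets under power control and fading.

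In [1], Zhang, Lau and Shi treat quantization, power control and Gauss–Markov fading together. They approximate the slotted problem by a diffusion control problem and bound the effect of quantization by $\mathcal O(\tau^2 2^{-2R_{min}})$, where $R_{min}$ is the least number of bits given to a coordinate [1, Lemma 3 and Theorem 2]. That bound uses a per-slot disturbance of size $\mathcal O(\tau)$. The diffusion limit uses a per-slot covariance of order $\tau$, and the two scalings cannot both hold as $\tau\to0$.

In this paper we keep the diffusion scaling and find, for isotropic plants, the best term that any scheme can put in place of $\mathcal O(\tau^2 2^{-2R_{min}})$. We also show that its exponent depends on whether the fading has continuous paths. There are two main difficulties.

- **Challenges due to Implicit Communication:** Arrival times and the absence of packets both carry information, and one sample may be spread over several packets. A converse must cover all these possibilities.
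- **Challenges due to the Moving Threshold:** The ideal transmission threshold is a free boundary driven by the fading, and no closed form is available. The exponent is decided by how far the error lies beyond this boundary when a packet becomes due.

For the first, we make the rearrangement method of [3]–[5] quantitative. For the second, we adapt maximum principle arguments for the obstacle problem [16]. The matching scheme selects from shared random candidates, as in channel simulation [14], and uses zooming [15] for rare large errors.

*Notations:* $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They depend only on the parameters $d,\mu,\tilde a,\nu,k$ defined below, and never on $\tau,P,M$. We write $A\asymp B$ for $cB\le A\le CB$.

## II. System Model

### A. Linear Stochastic Plant Model

The plant is $dx=(\tilde Fx+\tilde Gu)\,dt+dW$ with $x(0)=0$, where $W$ is a standard Brownian motion in $\mathbb R^d$.

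**Assumption 1 (Isotropic Plant).** $\tilde F+\tilde F^T=2\mu I$ for some $\mu\in\mathbb R$.

Every scalar plant with nonzero noise has this form after rescaling. Sampling once per slot of duration $\tau$ gives
$$x(t+1)=Fx(t)+Gu(t)+w(t).$$
Here $F$ is $e^{\mu\tau}$ times an orthogonal matrix, and the $w(t)$ are i.i.d. $\mathcal N(0,\sigma_\tau^2I)$ with $\sigma_\tau^2=\int_0^\tau e^{2\mu s}ds$.

### B. Wireless Fading Channel Model

The channel state $h\in\mathbb C=\mathbb R^2$ is stationary with law $\mathcal{CN}(0,1)$ and is independent of $W$. It follows $dh=-\tilde ah\,dt+\sqrt{2\tilde a}\,dW'$, where $\tilde a>0$ and $W'$ is a standard complex Brownian motion. In addition, it is redrawn independently from $\mathcal{CN}(0,1)$ at the points of a Poisson process of rate $\nu\ge0$. The case $\nu=0$ is the channel of [1]. Jumps model abrupt changes such as a change of carrier. Let $\alpha=|h|^2$.

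In slot $t$ the sensor picks a symbol in $\{1,\dots,M\}$ and a power $p(t)\in[0,p_{max}]$. We take the error model of [1] as exact: the symbol is lost with probability $\exp(-p(t)\tau\alpha(t)/(\kappa B_W))$, where $\kappa$ is a modulation constant and $B_W$ is the bandwidth. The channel output is the symbol if it is delivered, and $0$ otherwise. For a power price $\lambda>0$, define
$$s(t)=\frac{p(t)\tau}{\kappa B_W},\qquad P=\frac{p_{max}}{\kappa B_W},\qquad k=\lambda\kappa B_W .$$
Then $s(t)\le P\tau$, the delivery probability is $1-e^{-s(t)\alpha(t)}$, and $\lambda p(t)=ks(t)/\tau$. We allow $P=\infty$. We also allow $M=\infty$, meaning a countable alphabet.

### C. Information Structures at the Sensor and the Controller

Both ends share an independent random seed. After slot $t$, the controller knows the channel outputs and the gains $\alpha$ up to slot $t$. When acting in slot $t$, the sensor knows $x(0),\dots,x(t)$ and everything the controller knew after slot $t-1$.

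**Definition 1 (Scheme).** A scheme consists of measurable rules, possibly randomized, by which the sensor chooses its symbol and power, and the controller chooses $u(t)$ and an estimate $\hat x(t)$, from their respective information.

Unlike [1], we fix no quantizer and we let the controller learn from empty slots.

## III. Problem Formulation

### A. Communication Power and Coding Problem

**Problem 1 (Joint Power Control and Coding).** With $\Delta(t)=x(t)-\hat x(t)$, find the infimum $J^*(\tau,P,M)$ over all schemes of
$$J=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E\Big[|\Delta(t)|^2+\frac{k\,s(t)}{\tau}\Big].$$

### B. Continuous-Time Benchmark

In the ideal system, the sensor can reset the error to zero at any instant, at price $k/\alpha$. Let $z=(x,h)$, where $x$ now stands for the error. Let $Q=1+|x|^2+\alpha$, and let "poly" denote a bound of the form $CQ^C$. On functions radial in $x$, the uncontrolled dynamics have generator
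$$\mathcal A\varphi=\mathcal A_0\varphi+\nu(\bar\varphi-\varphi),\qquad \mathcal A_0=\tfrac12\nabla_x^2+\mu x\cdot\nabla_x+\tfrac{\tilde a}2\nabla_h^2-\tilde ah\cdot\nabla_h .$$
Here $\nabla^2$ is the Laplacian and $\bar\varphi(x)$ is the mean of $\varphi(x,h)$ over $h\sim\mathcal{CN}(0,1)$. Let $Z_s$ be the process with generator $\mathcal A$, and $T_s$ its semigroup.

**Lemma 1 (Ideal Value Function and Threshold).** There are functions $V(z)$, $\gamma(h)$ and $r(h)$, depending only on $|x|$ and $|h|$, with the following properties. Write $v=k/\alpha-V$.

(a) $V\in W^{2,p}_{loc}$ for all $p<\infty$, and $V$ is nondecreasing and concave in $|x|^2$. Moreover $0\le V\le\min\{C|x|^2,k/\alpha\}$, $|\nabla V|\le\text{poly}$ and $0\le\gamma\le C$.

(b) The set $\mathcal S=\{v=0\}$ equals $\{h\ne0,\ |x|\ge r(h)\}$, and almost everywhere
$$\mathcal AV+|x|^2-\gamma=f\,1_{\mathcal S}.\tag{1}$$
Here $0\le f\le CQ^2$ on $\mathcal S$, and $f-|x|^2$ is nondecreasing in $|x|$.

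(c) $c/|h|\le r\le C(1+1/\alpha)$ and $\inf r=0$. Also, $r$ is locally Lipschitz with $|\nabla r|\le C(\alpha+1/\alpha)^C$.

(d) There is a closed disc $H_0\not\ni0$ such that $f\ge1$ and $v\ge c(r-|x|)_+^2$ whenever $h\in H_0$.

(e) $v\le CQ^2\operatorname{dist}(z,\mathcal S)^2$ whenever $\operatorname{dist}(z,\mathcal S)\le cQ^{-1/2}$.

*Proof:* See Appendix A.

The benchmark cost is $\theta=\mathbb E\,\gamma(h)$. By the results below, $\theta$ is the limit of $J^*$ as $\tau\to0$ and $P\to\infty$.

## IV. Tight Order of the Performance Gap

Let
$$D=\begin{cases}d-1,&\nu=0,\\ d,&\nu>0,\end{cases}\qquad \varepsilon=\max\Big\{\tau^{1/4},\ P^{-1/2},\ (\tau/M)^{\frac1{D+4}},\ (PM)^{-\frac1{D+2}}\Big\}.$$
Equivalently, with $s_\varepsilon=\min\{\varepsilon^2,P\tau\}$, the number $\varepsilon$ is the unique positive solution of
$$s_\varepsilon\,\varepsilon^2\min\{1,M\varepsilon^D\}=\tau.\tag{2}$$

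### A. Lower Bound for All Schemes

**Theorem 1 (Converse).** Under Assumption 1, there are $c,\varepsilon_0>0$, depending only on $d,\mu,\tilde a,\nu,k$, such that every scheme has $J\ge\theta+c\varepsilon^2$ whenever $\varepsilon\le\varepsilon_0$. This holds even if both ends know the whole fading path up to the current instant.

*Proof:* See Appendix B.

### B. An Order-Optimal Event-Driven Scheme

Let $L_*=\varepsilon^{-1/(4d+10)}$. Fix a finite $\frac14$-net $\mathcal E\ni0$ of the ball of radius $2$ in $\mathbb R^d$. Both ends keep the prediction $\tilde x(t)=F\hat x(t-1)+Gu(t-1)$ and a range $L$, starting from $\hat x(0)=0$ and $L=L_*$.

**Algorithm 1 (On–Off Power with a Fresh Codebook in Each Slot).** In slot $t$, put $X=x(t)-\tilde x(t)$, $h=h(t-1)$ and $z=(X,h)$. Only $|h|$ is needed below.

- **Step 1, Codebook:** The seed gives each symbol an independent meaning. With probability $\frac12$ it is a command, drawn uniformly from "double" and "shift by $e$", $e\in\mathcal E$. Otherwise it is a vector $Y$. If $\nu>0$, $Y$ has density proportional to $(1+|y|)^{-d-1}$. If $\nu=0$, $Y$ is $r(h)+\varepsilon\xi$ times an independent uniform unit vector, where $\xi\in\mathbb R$ has density proportional to $(1+|\xi|)^{-3/2}$.
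- **Step 2, Choice of Symbol:** The mode is *normal* if $L=L_*$ and $|X|\le2L_*$. In normal mode the sensor wants nothing unless $z$ lies in
$$\mathcal T=\{\operatorname{dist}(z,\mathcal S)\le\varepsilon,\ |X|\ge2\varepsilon\},$$
where it wants a vector with $|Y-X|\le\varepsilon$. Outside normal mode it wants "double" if $|X|>2L$, and otherwise the shift by the $e$ nearest to $X/L$.
- **Step 3, Power Control:** If some symbol has a wanted meaning, the sensor sends the first such symbol with $s(t)=s_\varepsilon$. Otherwise $s(t)=0$.
- **Step 4, Estimation:** A delivered vector gives $\hat x=\tilde x+Y$. A delivered shift gives $\hat x=\tilde x+Le$, after which $L$ is halved. In all other cases $\hat x=\tilde x$. A delivered "double" doubles $L$.

**Theorem 2 (Achievability).** Under Assumption 1, there are $C,\varepsilon_0>0$, depending only on $d,\mu,\tilde a,\nu,k$, such that Algorithm 1 has $J\le\theta+C\varepsilon^2$ and $\sup_t\mathbb E|\Delta(t)|^2\le C$ whenever $\varepsilon\le\varepsilon_0$.

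*Proof:* See Appendix C.

Thus $J^*-\theta\asymp\varepsilon^2$ for $\varepsilon\le\varepsilon_0$. Table I lists the two extreme regimes.

**Table I.** Order of $J^*-\theta$ under Assumption 1.

| Regime | $M=\infty$ | Fixed $M$, $\nu=0$ | Fixed $M$, $\nu>0$ |
|---|---|---|---|
| $P=\infty$, $\tau$ small | $\tau^{1/2}$ | $\tau^{2/(d+3)}$ | $\tau^{2/(d+4)}$ |
| $P$ large, $\tau\to0$ | $P^{-1}$ | $P^{-2/(d+1)}$ | $P^{-2/(d+2)}$ |

**Remark 1 (Interpretation of the Exponents).** An excess cost of $\varepsilon^2$ pays for a delay of $\varepsilon^2/\tau$ slots and for a quantization error of size $\varepsilon$. It allows an energy of only $s_\varepsilon$ per attempt, since the delivery probability is concave in the energy. If the error is known to lie near a set of dimension $D$, a slot offers a usable symbol with probability about $\min\{1,M\varepsilon^D\}$. Equation (2) says that about one delivery then occurs within the allowed delay. A continuous threshold is crossed on a sphere, whereas a threshold that jumps inward leaves the error anywhere in a shell.

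### C. Quantization Loss and Packet Length

**Corollary 1 (Loss due to Quantization).** Let Assumption 1 hold, let $D\ge1$, and fix $M<\infty$. For all sufficiently small $\tau$ and large $P$,
$$J^*(\tau,P,M)-J^*(\tau,P,\infty)\asymp(\tau/M)^{2/(D+4)}+(PM)^{-2/(D+2)}.$$
In particular, at a fixed large finite peak power this loss does not vanish as $\tau\to0$.

**Corollary 2 (Required Packet Length).** Let Assumption 1 hold, and let $\tau\to0$ and $P\to\infty$ with $k$ fixed. Then $J^*(\tau,P,M)-\theta$ stays within a constant factor of $J^*(\tau,P,\infty)-\theta$ if and only if
$$\log_2M\ge\tfrac D4\log_2\min\{1/\tau,P^2\}-\mathcal O(1).$$

*Proof:* See Appendix D.

**Remark 2 (Second-Order Statistics Do Not Determine the Exponent).** The autocorrelation of $h$ is $e^{-(\tilde a+\nu)|t|}$. Two channels can therefore share their Rayleigh marginal and this autocorrelation, yet have different exponents. For a scalar plant with $P=\infty$, one-bit packets give a gap of order $\tau^{1/2}$ over one channel and $\tau^{2/5}$ over the other.

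**Remark 3 (Normalization).** In [1], $M=2^R$ and $\kappa$ depends on $R$. For fixed $R$, our results apply directly with $P$ proportional to $p_{max}$. Comparisons between different $M$ hold $k$ and $P$ fixed, so that they measure quantization alone.

## V. Conclusion

For isotropic plants with Gaussian disturbances, short slots and large peak power, we have found the order of the optimal performance gap jointly in the slot duration, the peak power and the packet size. Channel jumps raise the effective dimension of the quantization problem by one, and on–off power control is order-optimal with or without them. We have not determined the leading constants, treated anisotropic plants, or removed the shared seed.

## Appendix A: Proof of Lemma 1

We use the maximum principle and interior $W^{2,p}$ estimates for strong solutions [18, Ch. 9]. On a ball of radius $\rho\le Q^{-1/2}$, the drift of $\mathcal A_0$ is bounded after rescaling. The gradient estimate and the Harnack inequality [18, Chs. 8–9] then read as follows, with suprema over the ball:
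$$|\nabla g(\text{center})|\le C\big(\rho^{-1}\sup|g|+\rho\sup|\mathcal A_0g|\big),\tag{3}$$
$$g\le C\big(g(\text{center})+\rho^2\sup|\mathcal A_0g|\big)\ \text{ on the ball of radius }\rho/4,\ \text{ if }g\ge0.\tag{4}$$

### A. A Penalized Equation

Write $y=|x|^2$, and let $\mathbb E'$ refer to the process $Z$ with $x\in\mathbb R^{d+2}$. Given $y$, the variable $|x_t|^2$ has the law of $\sigma_t^2\chi^2_{d+2n}$, where $n$ is Poisson with mean $e^{2\mu t}y/(2\sigma_t^2)$. It is therefore stochastically increasing in $y$. Differentiating the Poisson weights gives, for Lipschitz $g$,
$$\partial_y\mathbb E\,g(|x_t|^2)=e^{2\mu t}\,\mathbb E'g'(|x_t|^2).$$
Hence $T_t$ preserves the nondecreasing concave functions of $y$.

For large $K$, put $U_0=0$ and
$$U_{n+1}=\mathbb E\int_0^\infty e^{-(K+1/K)t}\Big[y+K\min\{U_n,\ U_n|_{y=0}+k/\alpha\}\Big](Z_t)\,dt .$$
These functions increase with $n$, and each is nondecreasing and concave in $y$. Their $y$-derivatives satisfy
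$$U_{n+1}'=\mathbb E'\int_0^\infty e^{-(K+1/K-2\mu)t}\big[1+KU_n'I_n\big](Z_t)\,dt,\qquad I_n=1\{U_n-U_n|_{y=0}<k/\alpha\}.\tag{5}$$

We bound $U_n'$ uniformly in $n$ and $K$. Let $\Gamma=\{y\ge\delta,\ \alpha\ge\delta\}$. For each $t>0$, the densities of $x_t$ and $h_t$ are bounded uniformly in the starting point. So the expected time in $[0,1]$ spent outside $\Gamma$ is at most some $\iota(\delta)$ that tends to $0$ with $\delta$. By Markov's inequality,
$$\sup_z\mathbb E'\exp\Big(-B\int_0^11_\Gamma(Z_t)dt\Big)\le2\iota(\delta)+e^{-B/2}.\tag{6}$$
Fix $\delta$ and $B$ so that this is below $\frac12e^{-2|\mu|}$. Then
$$\Psi=(1+Bk/\delta^2)\,\mathbb E'\int_0^\infty\exp\Big(2\mu t-B\int_0^t1_\Gamma(Z_s)ds\Big)dt$$
is bounded. By the resolvent identity,
$$\Psi=\mathbb E'\int_0^\infty e^{-(K-2\mu)t}\big[1+Bk/\delta^2+(K-B1_\Gamma)\Psi\big](Z_t)\,dt.$$
Concavity gives $U_n'I_n\le k/(\alpha y)$. For $K\ge B$ this implies $KU_n'I_n\le(K-B1_\Gamma)U_n'+Bk/\delta^2$. Induction in (5) now yields $U_n'\le\Psi\le C$.

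The numbers $a_n=\sup_hU_n(0,h)$ obey $a_{n+1}\le\frac K{K+1/K}a_n+C_K$. Hence $U_n$ increases to a finite fixed point $U$, which satisfies (5) and $U'\le C$. By elliptic regularity, $U$ is $C^2$. Put
$$V_K=U-U|_{y=0},\qquad\gamma_K=\tfrac12\nabla_x^2U|_{x=0}=d\,U'|_{y=0}\in[0,C].$$
Subtracting from the equation for $U$ its restriction to $x=0$ gives
$$\mathcal AV_K+|x|^2-\gamma_K=V_K/K+K(V_K-k/\alpha)_+.\tag{7}$$
Since $V_K\le Cy$, the indicator in (5) equals $1$ within distance $c/(1+|h|)$ of $(0,h)$. There $\mathcal A_0U'$, computed with $x\in\mathbb R^{d+2}$, is bounded uniformly in $K$. By (3), $|\nabla\gamma_K|\le C(1+|h|)$.

### B. Passage to the Limit

Let $g=V_K-k/\alpha$. Where $g>0$ we have $1/\alpha\le Cy$. As $\mathcal A_0(1/\alpha)=2\tilde a(\alpha^{-2}+\alpha^{-1})$, equation (7) gives $\mathcal A_0g\ge Kg-C_1Q^2$ there.

The function $Kg-2C_1Q^2$ tends to $-\infty$ at infinity and at $h=0$. At a positive maximum, its image under $\mathcal A_0$ would be at least $KC_1Q^2-CQ^2$, which is positive for large $K$. This is impossible, so $Kg\le2C_1Q^2$.

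It follows that $|\mathcal A_0V_K|\le CQ^2$. Along a subsequence, $V_K\to V$ in $C^1_{loc}$ and weakly in $W^{2,p}_{loc}$, and $\gamma_K\to\gamma$ locally uniformly. Together with (3), this proves (a).

The left side of (1) lies in $[0,CQ^2]$, and it vanishes on the open set $\Omega=\mathcal S^c$. Almost everywhere on $\mathcal S$, the derivatives of $V$ equal those of $k/\alpha$. So (1) holds with the locally Lipschitz function
$$f=|x|^2+\nu\bar V-\gamma+(\mathcal A_0-\nu)(k/\alpha)\ \ge\ |x|^2+\tilde ak\alpha^{-2}-C,\tag{8}$$
and $\mathcal A_0v=f+\nu v$ on $\Omega\cap\{h\ne0\}$.

On $\mathcal S$ we have $|x||h|\ge c$, because $V\le C|x|^2$. Thus $|\mathcal A_0v|\le CQ^2$ within distance $cQ^{-1/2}$ of $\mathcal S$, and (4) gives (e).

### C. The Free Boundary

Take $z_0$ with $x_0,h_0\ne0$. Let $\rho=\frac12\min\{|x_0|,|h_0|,1/|h_0|\}$ and $0<\omega\le1$, and consider the box $\{|x-x_0|\le\omega|x_0|/2,\ |h-h_0|\le\omega\rho\}$. For $g$ continuous on this box,
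$$g(z_0)>0\ \text{ and }\ \mathcal A_0g\ge a>0\text{ on }\{g>0\}\quad\Longrightarrow\quad\max g\ge ca\,\omega^2\rho^2.\tag{9}$$
Indeed, $\beta=4|x-x_0|^2/(\omega|x_0|)^2+|h-h_0|^2/(\omega\rho)^2$ is at least $1$ on the boundary of the box, and $\mathcal A_0\beta\le C/(\omega\rho)^2$. The maximum principle for $g-ca\omega^2\rho^2\beta$ on $\{g>0\}$ gives (9).

*1) Size of $r$.* If $z_0\in\Omega$ and $|x_0|\ge C$, then (8) and (9) with $g=v$ give $c|x_0|^2\rho^2\le4k/\alpha_0$. Hence $|x_0|\le C(1+1/\alpha_0)$. Since $V$ is monotone, $\mathcal S$ has the form stated in (b), and $r$ has the two bounds in (c).

*2) Regularity of $r$.* Rotate so that $x_0=|x_0|e_1$. For a unit vector $e$ in the $h$-plane, let $g=A\,\partial_{x_1}v+\partial_ev$. This function vanishes on $\mathcal S$. In $\Omega$,
$$\mathcal A_0g=A\,\partial_{x_1}f+(\nu-\mu)g+\partial_ef+(\mu+\tilde a)\partial_ev .$$
In the box with $\omega=1$ we have $\partial_{x_1}f\ge|x_0|$ and $\partial_{x_1}v\le0$. Hence on $\{g>0\}$ we have $g\le\Pi$ and $\mathcal A_0g\ge A|x_0|-\Pi$, where $\Pi=C(Q+1/\alpha_0)^C$ does not depend on $A$. For a suitable $A=C(Q+1/\alpha_0+1/|x_0|)^C$, implication (9) forces $g(z_0)\le0$. Thus
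$$|\nabla_hv|\le A\,|\nabla_xv|.\tag{10}$$
So $v$ is nonincreasing along any path with $d|x|\ge A|dh|$. This gives the Lipschitz bound in (c). As $r$ and $f$ are continuous, the bounds on $f$ hold everywhere on $\mathcal S$, which completes (b).

*3) Quadratic growth.* By (8), choose $H_0$ so close to $0$ that $f\ge1$ on a neighborhood of it. Let $h\in H_0$ and $|x|=r(h)-\delta$ with $\delta$ small. Apply (9) to $v$ at the point of radius $r(h)-\delta/2$, with $\omega$ a small multiple of $\delta$. This gives a point $z'$ in that box with $v(z')\ge c\delta^2$. By (10), $v(z)\ge v(z')$. Monotonicity covers larger $\delta$, so (d) holds.

*4) The infimum of $r$.* Suppose $r\ge r_0>0$ everywhere. Let $O$ be the ball with center $r_0e_1/2$ and radius $r_0/4$. On $O\times\mathbb R^2$, the bounded function $g=\partial_{x_1}V\ge0$ satisfies $\mathcal A_0g+(\mu-\nu)g\le-2x_1$. By Itô's formula,
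$$g\ge\mathbb E\int_0^{T}2x_1(t)e^{(\mu-\nu)t}dt,$$
where $T$ is the exit time of $x$ from $O$. The right side is positive in $O$ and independent of $h$. Integrating in $x_1$ gives $V(3r_0e_1/4,h)\ge c$ for all $h$, contradicting $V\le k/\alpha$. ∎

## Appendix B: Proof of Theorem 1

Let $\delta=\eta\varepsilon$, where $\eta$ is a small constant, and suppose that some scheme has $J\le\theta+\eta\delta^2$. We derive a contradiction. The constants $c,C$ do not depend on $\eta$, and $\varepsilon_0$ is chosen after $\eta$. Since $\tau\le\varepsilon^4$, the ratio $\tau/\delta^2$ is as small as we wish.

### A. Rearranged Posteriors

Let $g^*$ be the symmetric decreasing rearrangement of $g\ge0$. Call $\varphi\ge0$ *monotone* if it is radial and nondecreasing in $|x|$. We use three consequences of the Hardy–Littlewood and Riesz inequalities [17, Ch. 3]. For monotone $\varphi$, any $a\in\mathbb R^d$, and a centered isotropic Gaussian density $\phi$,
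$$\int\varphi(x-a)g\ge\int\varphi g^*,\qquad\int\varphi\,(g*\phi)^*\ge\int\varphi\,(g^**\phi),\qquad\|g_1^*-g_2^*\|_2\le\|g_1-g_2\|_2.\tag{11}$$

Let $\mathcal F_t$ be generated by the controller's information after slot $t-1$ and the fading path up to slot $t$. Let $\pi_t$ be the density of $x(t)$ given $\mathcal F_t$. Let $q_j(x)$ be the probability that symbol $j$ is delivered, given $\mathcal F_t$ and $x(t)=x$, and let $q=\sum_jq_j$. Define
$$\pi_{t,j}=q_j\pi_t,\qquad\pi_{t,0}=(1-q)\pi_t,\qquad b_t=\pi_t^*-\pi_{t,0}^*\ge0,\qquad e_t=\sum_{j\ge1}\pi_{t,j}^*.$$
The posterior after output $j$ is proportional to $\pi_{t,j}$. So $\pi_t^+=\pi_t^*-b_t+e_t$ is the mean of the rearranged posteriors.

For a sequence of functions $g_t$, write $[g](\varphi)=\frac1N\sum_{t\le N}\mathbb E\int\varphi(x,h(t))g_t(x)dx$. Define the measures
$$\mathsf n^-=[\pi^*],\quad\mathsf n^+=[\pi^+],\quad\mathsf b=[b]/\tau,\quad\mathsf e=[e]/\tau,\quad\mathsf n(\varphi)=\frac1\tau\int_0^\tau\mathsf n^+(T_s\varphi)ds,$$
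and the number $\mathsf w=[q^2\pi](k/2\alpha)/\tau$. We let $N\to\infty$ along a subsequence on which $\mathbb E|\Delta(N)|^2$ is bounded. Such a subsequence exists because $J<\infty$.

One slot of plant dynamics rotates, dilates and translates a posterior, and then convolves it with a Gaussian. The fading is exogenous and Markov. So for monotone $\varphi$, (11) gives
$$\mathbb E\int\varphi(x,h(t+1))\,\pi_{t+1}^*\ \ge\ \mathbb E\int T_\tau\varphi(x,h(t))\,\pi_t^+ .$$
Sum over $t$ and use Dynkin's formula, which applies to $V$ by [19, Sec. 2.10]. For $\varphi=V$, and for the bounded $C^2$ monotone functions used below,
$$\mathsf n(\mathcal A\varphi)+\mathsf e(\varphi)\le\mathsf b(\varphi)+o(1).\tag{12}$$

### B. Decomposition of the Excess Cost

By (11), the average squared error is at least $\mathsf n^+(|x|^2)\ge\mathsf n(|x|^2)-C\tau$. By Jensen's inequality,
$$\alpha\,\mathbb E[s(t)\mid\mathcal F_t,x(t)]\ge-\log(1-q)\ge q+q^2/2 .$$
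So the average power cost is at least $\mathsf b(k/\alpha)+\mathsf w$. Stationarity of $h$ gives $\mathsf n(\gamma)=\theta$. Combining these facts with (1) and with (12) for $V$, we get for large $N$
$$\mathsf n(f1_{\mathcal S})+\mathsf b(v)+\mathsf e(V)+\mathsf w\le J-\theta+C\tau+o(1)\le3\eta\delta^2.\tag{13}$$
All four terms on the left are nonnegative.

The bound on the power cost also gives $\mathsf b(h\in H)\le C$ for each fixed disc $H$. Note that $\mathsf n^-\le\mathsf n^++\tau\mathsf b$. Hence, if $E\subset\{h\in H\}$ and $T_s1_{E'}\ge\frac12$ on $E$ for all $s\le\tau$, then
$$\mathsf n^-(E)\le2\mathsf n(E')+C\tau.\tag{14}$$

### C. Location of the Deliveries

The next lemma says that deliveries occur at a positive rate in a region where the posterior density is low. It is the only step of the converse that distinguishes the two channels.

**Lemma 2.** There are a fixed closed disc $H\not\ni0$ and a function $\rho>0$ on $H$ with the following property. Put $\mathcal R=\{h\in H,\ |x|\ge\rho(h)\}$. Let $\ell_t$ be the value of $\pi_t^*$ at radius $\rho(h(t))$ if $h(t)\in H$, and $0$ otherwise. Then, for large $N$,
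$$\mathsf b(\mathcal R)\ge c,\qquad\mathsf n^-(\mathcal R)\le C\delta^2,\qquad\frac1N\sum_t\mathbb E\ell_t\le C\delta^{2+D-d}.$$

*Proof:* For a disc $H$ with center $h_0$ and radius $a$, let $\zeta_H=(1-|h-h_0|^2/a^2)_+^4$. Then $|\nabla\zeta_H|^2\le C\zeta_H$. Also $\mathcal A_0\zeta_H\ge-C\zeta_H$, since $\mathcal A_0\zeta_H\ge0$ near the edge of the disc. Each profile $\chi$ below is continued to a $C^2$ nondecreasing function that is eventually constant.

*1) The case $\nu=0$.* Let $H$ be concentric with $H_0$ and of half its radius, and let $\rho=r-\delta/2$. By (13) and Lemma 1(d),
$$\mathsf n(\mathcal S,\ h\in H_0)\le3\eta\delta^2,\qquad\mathsf b(h\in H,\ |x|<\rho)\le C\eta.\tag{15}$$

Take $\varphi=\zeta_H\chi$, where $\chi=e^{B|x|^2}$ for $|x|\le\max_Hr$. For a large constant $B$ we have $\mathcal A\varphi\ge\zeta_H-C1_{\{z\in\mathcal S,\,h\in H\}}$. Then (12) gives $\mathsf b(h\in H)\ge c$. By (15), $\mathsf b(\mathcal R)\ge c$ when $\eta$ is small.

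Next we bound the mass near the threshold. Mollify $r$ to obtain $r_\delta$ with $|r_\delta-r|\le\delta$, $|\nabla r_\delta|\le C$ and second derivatives at most $C/\delta$ on $H_0$. Let
$$\psi=(|x|-r_\delta)/\delta,\qquad\varphi=\delta^2\zeta_{H_0}\chi(\psi),\qquad\chi(\psi)=(\psi+4)_+^p\ \text{ for }\psi\le1 .$$
On $\{-4<\psi\le1\}$ we have $|\nabla_x\psi|=1/\delta$ and $|\mathcal A\psi|\le C/\delta^2$. For a large constant $p$ this gives
$$\delta^2\mathcal A[\chi(\psi)]\ge\tfrac12\chi''-C\chi'\ge\tfrac14\chi''.$$
The cross term in $\mathcal A\varphi$ has size at most $C\delta|\nabla\zeta_{H_0}|\chi'\le\frac18\zeta_{H_0}\chi''+C\delta^2$. The set $\{\psi>1\}$ lies in $\mathcal S$, and $\mathcal A\varphi\ge-C$ there. Hence
$$\mathcal A\varphi\ge c\,\zeta_{H_0}1_{\{|x|\ge r-2\delta\}}-C1_{\{z\in\mathcal S,\,h\in H_0\}}-C\delta^2 .$$
As $\mathsf b(\varphi)\le C\delta^2$, (12) and (15) give $\mathsf n(\zeta_{H_0}1_{\{|x|\ge r-2\delta\}})\le C\delta^2$. Since $r$ is Lipschitz and $\tau/\delta^2$ is small, (14) yields
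$$\mathsf n^-(h\in H,\ |x|\ge r-\delta)\le C\delta^2 .$$
This is the second claim. The third follows because $\pi_t^*\ge\ell_t$ on the shell $r-\delta\le|x|<\rho$, whose volume is at least $c\delta$.

*2) The case $\nu>0$.* For $\rho_0\le1$, take $\varphi=\zeta_{H_0}\chi(|x|/\rho_0)$, where $\chi(a)=a^2$ for $a\le1$. Then, with constants independent of $\rho_0$,
$$\mathcal A\varphi\ge\rho_0^{-2}\big(d\,\zeta_{H_0}-C1_{\{|x|>\rho_0\}}\big)-C,\qquad\mathsf b(\varphi)\le C.$$
By (12), we can fix a small constant $\rho_0$ for which $\mathsf n(|x|>\rho_0)\ge c$.

By Lemma 1(c), there is a closed disc $H_1\not\ni0$ on which $r\le\rho_0/4$. By Lemma 1(b), $f\ge|x|^2-r^2\ge c$ on $\{h\in H_1,\ |x|\ge\rho_0/3\}$. By (13), this set has $\mathsf n$-measure at most $C\delta^2$.

Let $H$ be concentric with $H_1$ and of half its radius, and let $\rho=3\rho_0/4$. Take $\varphi=\zeta_H\chi(|x|)$, where $\chi$ rises from $0$ at $\rho$ to $1$ at $\rho_0$. The jump term of $\mathcal A$ gives
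$$\mathcal A\varphi\ge\nu\,\mathbb E[\zeta_H]\,1_{\{|x|>\rho_0\}}-C1_{\mathcal R}.$$
So (12) gives $\mathsf b(\mathcal R)\ge c$. By (14), $\mathsf n^-(h\in H,\ |x|\ge\rho_0/2)\le C\delta^2$. The other two claims follow as before, because the shell $\rho_0/2\le|x|<\rho$ now has volume at least $c$. ∎

### D. Limits on the Delivery Rate

Let $s_\delta=\min\{\delta^2,P\tau\}$. Fix a slot with $h(t)\in H$ and drop the index $t$. Then $q\le CP\tau$.

*1) Limit due to power.* Since $\pi_0\ge(1-CP\tau)\pi$, we have $b\le CP\tau\,\pi^*$. Also $b\le\delta^2\pi^*+b^2/(4\delta^2\pi^*)$, and (11) gives
$$\int\frac{b^2}{4\pi^*}\le\int\big(\sqrt{\pi^*}-\sqrt{\pi_0^*}\big)^2\le\int\big(\sqrt\pi-\sqrt{\pi_0}\big)^2\le\int q^2\pi .$$
Use the first bound on $b$ if $P\tau\le\delta^2$, and the second otherwise. Lemma 2 and (13) give
$$c\le\mathsf b(\mathcal R)\le Cs_\delta\,\mathsf n^-(\mathcal R)/\tau+C\mathsf w/\delta^2\le Cs_\delta\delta^2/\tau+C\eta.\tag{16}$$

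*2) Limit due to packet size.* Let $M<\infty$, and put $g=\min\{\pi,\ell\}-\min\{\pi_0,\ell\}$. Then $0\le g\le q\min\{\pi,\ell\}$. By equimeasurability,
$$\int g=\int\big(\min\{\pi^*,\ell\}-\min\{\pi_0^*,\ell\}\big)\ge\int_{|x|\ge\rho}b .$$

Let $A_j$ be a set on which $\pi_j$ is largest, with the volume of a ball of radius $\delta$. Let $A=\bigcup_{j\ge1}A_j$, whose volume is at most $CM\delta^d$. Concavity in Lemma 1(a) gives $V\ge(k/\alpha)\min\{1,|x|^2/r^2\}$. Therefore
$$\int_{A^c}g\le\sum_{j\ge1}\int_{A_j^c}\pi_j=\int_{|x|>\delta}e\le C\delta^{-2}\int Ve .$$
On $A$, both $g\le CP\tau\ell$ and $g\le\delta^2\ell+q^2\pi/(4\delta^2)$ hold. Averaging, and using Lemma 2 and (13),
$$c\le\mathsf b(\mathcal R)\le\frac{CM\delta^ds_\delta}{\tau}\,\delta^{2+D-d}+C\,\frac{\mathsf e(V)+\mathsf w}{\delta^2}\le\frac{CMs_\delta\delta^{D+2}}\tau+C\eta.\tag{17}$$

For small $\eta$, (16) and (17) give $s_\delta\delta^2\min\{1,M\delta^D\}\ge c\tau$. By (2), the left side is at most $\eta^2\tau$. This is a contradiction once $\eta^2<c$. Hence every scheme has $J>\theta+\eta^3\varepsilon^2$. ∎

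## Appendix C: Proof of Theorem 2

Let $\Lambda$ be $s_\varepsilon/\tau$ times the probability of an attempt, given $(z,L)$. The expected power cost of a slot is then $k\Lambda$. By (2), $\varepsilon^{-2}\le s_\varepsilon/\tau\le\varepsilon^{-d-2}$. So $\Lambda\le\varepsilon^{-d-2}$ always, and $\Lambda\ge c\varepsilon^{-2}$ outside normal mode.

Put $\Xi=\big||X|-r(h)\big|/\varepsilon$ if $\nu=0$, and $\Xi=0$ if $\nu>0$. For $z\in\mathcal T$, a given symbol is a vector within $\varepsilon$ of $X$ with probability at least $c\varepsilon^D(1+|X|)^{-d-1}(1+\Xi)^{-3/2}$. Using $1-(1-p)^M\ge\frac12\min\{1,Mp\}$ and (2), we get in normal mode
$$\Lambda\ge c\,\varepsilon^{-2}(1+|X|)^{-d-1}(1+\Xi)^{-3/2}\qquad\text{on }\mathcal T.\tag{18}$$
Let $X'$ denote the error after a delivery. In all cases $|X'|\le|X|$.

### A. Moment Bounds

Let $\Phi=1+|X|^2+|X|^4/L^2+L^21_{\{L>L_*\}}$. Direct substitution shows that a delivered command multiplies $\Phi-1$ by at most $0.6$, and hence $\Phi$ by at most $0.7$. A delivered vector leaves a value of at most $\min\{\Phi,3\}$. For fixed $m$, we have $\mathcal A\Phi^m\le C_m\Phi^m$ uniformly in $L\ge1$.

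Fix a small $\delta>0$, and let $I_t=1\{\alpha(t-1)\ge\delta,\ \alpha(t)\ge\delta\}$. Suppose that $I_t=1$ and that $\Phi$ exceeds a large constant $C_\delta$. In normal mode, Lemma 1(c) gives $z\in\mathcal S\cap\mathcal T$ and $\Xi\le2L_*/\varepsilon$. So in either mode
$$\Lambda\ge c\,\varepsilon^{-1/2}L_*^{-d-5/2}=c\,\varepsilon^{-1/4},$$
and a delivery has probability at least $\tau\Lambda\delta/2$. Thus for any constant $B$ and small enough $\varepsilon$, conditionally on the past and on the whole fading path,
$$\mathbb E\,\Phi(t+1)^m\le e^{C_m\tau}\big[e^{-B\tau I_t}\Phi(t)^m+B\tau C_\delta^m\big].\tag{19}$$

For $0<i\tau\le2$ we have $\Pr[\alpha(t+i)<\delta\mid h(t)]\le C\delta/(i\tau)$. As in (6), choose $\delta$ and $B$ so that $\mathbb E\exp(-B\tau\sum I_t)\le\frac12e^{-2C_m}$ over any block of $\lceil1/\tau\rceil$ slots, from any initial channel state. Iterating (19) then gives a geometric series. So $\sup_t\mathbb E\Phi(t)^m$ is bounded uniformly for small $\varepsilon$. This proves the second claim of the theorem.

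Let $\mathcal G$ be the event that the mode is normal and $Q\le L_*^2$. Outside $\mathcal G$ we have $\Phi+\alpha\ge L_*^2$. Taking $m$ large gives, for each fixed $a$,
$$\sup_t\mathbb E\big[(1+\Lambda)Q^a1_{\mathcal G^c}\big]\le C\varepsilon^2.\tag{20}$$
Only finitely many exponents $a$ and $m$ are used below.

On $\mathcal G$, the quantity $\varepsilon Q^{3/2}$ is small. So on $\mathcal G$ the condition $\operatorname{dist}(z,\mathcal S)\le\varepsilon$ implies
$$\alpha|X|^2\ge c,\qquad1/\alpha\le CQ,\qquad z\in\mathcal T,\qquad r(h)>\varepsilon.\tag{21}$$

### B. A Balance Equation

Let $\langle\cdot\rangle$ denote the expectation averaged over slots $1,\dots,N$. We omit terms that vanish as $N\to\infty$. Let $\varphi$ be radial in $x$, with $|\varphi|+|\nabla\varphi|\le\text{poly}$. Put $\mathcal D\varphi=\varphi(X,h)-\mathbb E\varphi(X',h)$, where the mean is taken given an attempt.

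Write $h'=h(t)$. The conditional mean of $\varphi$ at the next slot is
$$T_\tau\varphi(z)+\frac{\tau\Lambda}{s_\varepsilon}\,\mathbb E\Big\{\big(1-e^{-s_\varepsilon|h'|^2}\big)\big[\varphi(FX'+w,h')-\varphi(FX+w,h')\big]\Big\}.$$
The second term equals $-\tau\Lambda\alpha\,\mathcal D\varphi$ up to an error of $\tau\Lambda(s_\varepsilon+\sqrt\tau)\,\text{poly}$. This includes channel jumps, which have probability at most $\nu\tau$. Since $s_\varepsilon+\sqrt\tau\le2\varepsilon^2$, telescoping gives
$$\langle\Lambda\alpha\,\mathcal D\varphi\rangle=\big\langle(T_\tau\varphi-\varphi)/\tau\big\rangle+\mathcal O(\varepsilon^2)\langle\Lambda\,\text{poly}\rangle.\tag{22}$$

Take $\varphi=Q^{a+1}$. The first term on the right of (22) is bounded, and "poly" may be taken as $CQ^{a+3}$. Everywhere $\mathcal D\varphi\ge0$. On $\mathcal G\cap\mathcal T$, (21) and $|X'|\le|X|/2$ give $\alpha\mathcal D\varphi\ge cQ^a$. On $\mathcal G$ the error term is absorbed by the left side, because $\varepsilon^2Q^3$ is small. With (20), we obtain
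$$\langle\Lambda Q^a\rangle\le C\quad\text{for each fixed }a.\tag{23}$$
The error term in (22) is therefore $\mathcal O(\varepsilon^2)$.

### C. Time Spent Waiting for a Delivery

We claim that
$$\mathcal I:=\langle Q^21_{\mathcal G\cap\mathcal T}\rangle\le C\varepsilon^2.\tag{24}$$
For $\nu>0$ this follows at once from (18) and (23).

Let $\nu=0$, and put $\varrho=\operatorname{dist}(z,\Omega)$. A point of $\mathcal G\cap\mathcal T$ lies within $\varepsilon+\varrho$ of $\partial\mathcal S$. This implies $\big||X|-r\big|\le(\varepsilon+\varrho)\,\text{poly}$. Indeed, if $\varepsilon+\varrho\le|h|/2$, use the Lipschitz bound of Lemma 1(c) with (21). Otherwise use $|X|+r\le\text{poly}$ and $1/|h|\le\text{poly}$. Thus (18) gives, for some constant $a_0$,
$$\Lambda\ge c\,\varepsilon^{-2}Q^{-a_0}(1+\varrho/\varepsilon)^{-3/2}\qquad\text{on }\mathcal G\cap\mathcal T.\tag{25}$$

Now apply (22) to $\varphi=\varrho^2$. By (21), $\mathcal D\varphi=\varrho^2$ on $\mathcal G\cap\mathcal T$. Comparing $\varphi$ with the squared distance to the point of $\overline\Omega$ nearest to $z$ gives $T_\tau\varphi-\varphi\le C\tau Q$. If $\operatorname{dist}(z,\mathcal S)>\varepsilon$, we have the better bound
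$$T_\tau\varphi\le\varepsilon^{-2}\,\mathbb E|Z_\tau-z|^4\le C\tau\varepsilon^2Q^2 .$$
Together with (20), these bounds give
$$\langle\Lambda\alpha\varrho^21_{\mathcal G\cap\mathcal T}\rangle\le C(\mathcal I+\varepsilon^2).$$

Split $\mathcal G\cap\mathcal T$ according to whether $\varrho/\varepsilon\le B^2Q^{2a_0+6}$. By (23) and (25), the part where this holds contributes at most $C_B\varepsilon^2$ to $\mathcal I$. On the other part, (21) and (25) give $\Lambda\alpha\varrho^2\ge cBQ^2$. Hence $\mathcal I\le C_B\varepsilon^2+(C/B)(\mathcal I+\varepsilon^2)$. A large constant $B$ proves (24).

### D. The Average Cost

On $\mathcal G\cap\mathcal T$, Lemma 1(a) and (e) give $\alpha\mathcal DV\ge k-\varepsilon^2\,\text{poly}$. By (1), (20), (22) and (23),
$$\langle k\Lambda\rangle\le\frac1\tau\int_0^\tau\big\langle T_s(\gamma-|x|^2+f1_{\mathcal S})\big\rangle ds+C\varepsilon^2 .$$
Here $\langle T_s\gamma\rangle=\theta$ and $T_s|x|^2\ge|X|^2-C\tau Q$. The term $T_s(f1_{\mathcal S})$ is always at most $CQ^2$. If $\operatorname{dist}(z,\mathcal S)>\varepsilon$, it is at most
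$$C\varepsilon^{-2}\,\mathbb E\big[Q(Z_s)^2|Z_s-z|^2\big]\le\varepsilon^{-2}\tau\,\text{poly}\le\varepsilon^2\,\text{poly}.$$
By (20), (21) and (24), its average is $\mathcal O(\varepsilon^2)$. Since $|\Delta|\le|X|$, we conclude that $\langle|\Delta|^2+k\Lambda\rangle\le\theta+C\varepsilon^2$. ∎

## Appendix D: Proof of Corollaries 1 and 2

Write $\varepsilon_M$ for $\varepsilon$, so that $\varepsilon_\infty=\max\{\tau^{1/4},P^{-1/2}\}$. For fixed $M$ and $D\ge1$, the ratio $\varepsilon_\infty/\varepsilon_M$ tends to $0$ as $\tau\to0$ and $P\to\infty$. Subtracting the bounds of Theorems 1 and 2 gives Corollary 1.

For Corollary 2, the ratio of the two gaps is of order $\vartheta^2$, where $\vartheta=\varepsilon_M/\varepsilon_\infty\ge1$. Dividing the two instances of (2) gives
$$\vartheta^{-4}\le\min\{1,M\vartheta^D\varepsilon_\infty^D\}\le\vartheta^{-2}.$$
So $\vartheta$ is bounded if and only if $M\varepsilon_\infty^D$ is bounded away from zero, which is the stated condition. ∎

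## References

[1] F. Zhang, V. K. N. Lau, and L. Shi, "Networked control systems over correlated wireless fading channels," arXiv:1606.07605.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] B. Hajek, K. Mitzel, and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, 2008.

[4] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.

[5] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, 2013.

[6] K. Gatsis, A. Ribeiro, and G. J. Pappas, "Optimal power management in wireless control systems," *IEEE Trans. Autom. Control*, 2014.

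[7] X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," arXiv:1604.08680.

[8] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706.

[9] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317.

[10] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," arXiv:2002.01581.

[11] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes," arXiv:2309.06504.

[12] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[13] "On the exact characterization of energy efficiency in timing-channel communications," arXiv:2612.31700.

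[14] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[16] L. A. Caffarelli, "The obstacle problem revisited," *J. Fourier Anal. Appl.*, 1998.

[17] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. AMS, 2001.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[19] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.
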